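# How deep must a belief tree be searched in Bayesian reinforcement learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searching a belief tree to depth $k$, with value bounds at the leaves, guarantees regret of order $\gamma^k$. We determine how far the smoothness of Bayesian updating can improve this rate. For arbitrary priors on $S$-state processes with known transitions, the optimal regret is $\exp[-(k/S)\operatorname{arccosh}(\gamma^{-S})]$, up to factors polynomial in $k$. The lower bound holds even with exact value bounds and unlimited computation. Unknown transitions increase the required depth by at most a factor polynomial in $S$. For problems of any fixed size, the necessary and sufficient depth therefore scales with the square root of the effective horizon.

## 1 Introduction

Dimitrakakis (2009) analyses flat search and stochastic branch and bound on belief trees. The analysis assumes that the error at depth $k$ is at most $\beta\gamma^k$, so the depth is proportional to the effective horizon $H=1/(1-\gamma)$. That paper identifies this depth as the main difficulty and proposes to reduce it through the smoothness of belief updates.

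We ask how much any search can gain in this way. Deep nodes are constrained by shallow ones, because all node probabilities are moments of the same prior. We show that about $\sqrt H$ levels determine a near-optimal action, and we construct priors for which fewer levels do not.

The rest of this section describes the setting. Section 2 states the results and outlines the proofs. Section 3 discusses earlier work. Complete proofs are in the appendices.

### 1.1 Markov Decision Processes

We consider Markov decision processes (MDPs) with $S$ states, finitely many actions, finitely many reward values in $[0,1]$, and discount $\gamma\in(0,1)$. The first reward is undiscounted.

A *move* $e=(s,a,r,s')$ consists of a state, an action, a reward and a next state. The set $E$ of permitted moves is known. At most $\phi$ moves leave each state, so $D=|E|$ satisfies $S\le D\le S\phi$. An MDP $\mu$ assigns probabilities $\mu_e=\mu(r,s'\mid s,a)$.

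### 1.2 Belief Trees

A prior $\xi$ is any probability measure on these MDPs. A *history* $h$ is a path of moves from the initial state. We write
$$\xi(h)=\int\prod_{e\in h}\mu_e\,d\xi(\mu).$$
The nodes of the belief tree are the histories with $\xi(h)>0$, and its edge probabilities are $\xi(he)/\xi(h)$.

Let $V^*$ be the Bayes-optimal value, and $V^b$ the best value of a policy whose first action is $b$. Choosing $b$ incurs *regret* $V^*-V^b$. We say that *transitions are known* if $\mu(s'\mid s,a)$ is a given kernel, so that only rewards are uncertain. Bandits with arbitrarily correlated arms are the case $S=1$.

### 1.3 Bounds on the Value Function

At a node with state $s$, let $\bar\pi$ be an optimal stationary policy of the posterior mean MDP, with ties broken by a fixed rule. Dimitrakakis (2009) bounds the value of the node by
$$v_L=\mathbf E\,V_\mu^{\bar\pi}(s),\qquad v_U=\mathbf E\,V^*_\mu(s),$$
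where $\mu$ follows the posterior. The stochastic algorithms of that paper estimate these bounds from samples of $V_\mu^{\bar\pi}(s)$ and $V_\mu^*(s)$.

## 2 Depth complexity of belief tree search

We first give a search that extrapolates from the top of the tree, and then show that its depth cannot be substantially reduced.

### 2.1 Assumptions and Notation

**Definition 1.** A *search of depth $k$* is a randomised rule for choosing the first action that accesses the prior only through nodes of depth at most $k$. At each such node it may use the probability $\xi(h)$, the mean MDP, the exact bounds $v_L,v_U$, and any number of samples of these bounds.

This covers the four algorithms of Dimitrakakis (2009) for as long as they stay within depth $k$. Let $k^*(\epsilon)$ be the least depth at which expected regret $\epsilon$ can be guaranteed for all problems with parameters $S,\phi,\gamma$.

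Throughout, $c,c_1,c_2$ denote absolute constants. Put
$$\eta_S=\frac1S\operatorname{arccosh}(\gamma^{-S}),\qquad \kappa=(2S)^c,\qquad
\psi(\eta)=\begin{cases}\cosh(S\eta)^{1/S}&\text{if transitions are known,}\\ e^{\kappa\eta^2}&\text{otherwise.}\end{cases}$$
When $H\gg S$, we have $\eta_S\approx\sqrt{2/(SH)}$, whereas $\log(1/\gamma)\approx1/H$.

### 2.2 Search by Extrapolation

> **Algorithm 1.**
> 1. Read $\xi(h)$ for all histories of length at most $k$.
> 2. Choose any prior $\xi'$ with the same values, and with the known kernel if there is one.
> 3. Return a Bayes-optimal action for $\xi'$.

The choice in step 2 matters little, because priors that agree for $k$ steps nearly agree for about $k^2$ steps.

**Theorem 1.** *Suppose $\xi(h)=\xi'(h)$ whenever $|h|\le k$. For every policy, every $n\ge1$ and every $\eta>0$, the laws of the first $n$ moves under $\xi$ and $\xi'$ have total variation distance at most*
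$$(2nD)^{cD}\,\psi(\eta)^n\,e^{-(k-3D)\eta}.$$

*Proof outline.* We approximate the likelihood of a long history, uniformly over MDPs, by a linear combination of likelihoods of short ones. The tree does not reveal all moments of degree $k$, but only those whose factors can be arranged into a path. We enforce this restriction through a symmetry. The problem then becomes one of bounding the growth of polynomials in cycle weights. For unknown transitions, we do this by eliminating states one at a time. ∎

**Corollary 1.** *Algorithm 1 has the following guarantees for every prior.*

*(a) For fixed $S,\phi,\gamma$, its regret is at most $k^{O(1)}e^{-k\eta_*}$. Here $\eta_*=\eta_S$ if transitions are known, and $\eta_*\ge(\kappa H)^{-1/2}$ otherwise.*

*(b) Its regret is at most $H/20$ at a depth of*
$$O\Big(\min\big\{H,\sqrt{\kappa DH\log(2DH)}\big\}\Big).$$
*If transitions are known, $\kappa$ can be replaced by $S$.*

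Theorem 1 also applies to an undiscounted horizon $T$. For fixed $S$ and $\phi$, depth $O(\sqrt{T\log T})$ gives regret at most $1/T$. The error estimate $T-k[1+\log(T/k)]$ of Dimitrakakis (2009) is still $(1-o(1))T$ at that depth.

### 2.3 Lower Bounds

The first lower bound shows that the rate $\eta_S$ is exact.

**Theorem 2.** *For all $S,\gamma,k$ there are two priors, with the same known deterministic transitions and $\phi=7$, such that every search of depth $k$ has expected regret at least*
$$\frac{1-\gamma}{48(k+2)}\,e^{-(k+2S)\eta_S}$$
*under one of them.*

*Proof outline.* The agent may bet on a hidden sign or watch a coin, and is almost indifferent between the two. Under one prior the coin is irrelevant. Under the other, the mean of the sign is a Chebyshev polynomial of the coin's bias. This dependence is invisible to depth $k$, but makes watching worthwhile. ∎

The second shows that the size of the problem must enter at fixed relative accuracy.

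**Theorem 3.** *Let $S\ge6$, $\phi\ge8$, and let $H$ exceed an absolute constant. Even with known deterministic transitions,*
$$k^*(H/20)=\Omega\Big(\min\Big\{\frac H{\log H},\ S\sqrt{\frac{\phi H}{\log H}}\Big\}\Big).$$

*Proof outline.* The sign is now a parity of the biases of up to $\Theta(S\phi)$ coins, and each toss takes up to $\Theta(S)$ steps. ∎

Together with Corollary 1, these theorems give the following depths in their respective ranges. The notation $\tilde\Theta$ hides logarithmic factors.

| | $\epsilon\to0$ | $\epsilon=H/20$ |
|---|---|---|
| Flat search (Dimitrakakis, 2009) | $\sim\log(1/\epsilon)/\log(1/\gamma)$ | $\Theta(H)$ |
| $k^*(\epsilon)$, known transitions | $\sim\log(1/\epsilon)/\eta_S$ | $\tilde\Theta(\min\{H,S\sqrt{\phi H}\})$ |

For $\gamma\ge1/2$, the last row also holds for unknown transitions, up to a factor polynomial in $S$. For bandits, the rate $\gamma$ improves to exactly $\gamma/(1+\sqrt{1-\gamma^2})$. At $\gamma=0.99$ this is $0.868$, which divides the asymptotic depth by about 14.

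## 3 Conclusions and related work

Kearns, Mansour and Ng (2002) prove a lower bound for planning by hiding a reward at depth of order $H$. Their state space grows with the horizon. Goyal and Grand-Clément (2023) accelerate value computation for reversible chains, and show that the rate $\gamma^k$ cannot be improved in general by first-order methods. Theorem 1 needs neither reversibility nor mixing.

Earlier uses of belief smoothness restrict the prior. Kolter and Ng (2009) and Araya-López, Thomas and Buffet (2012) rely on large Dirichlet counts. Grover, Basu and Dimitrakakis (2019) assume that beliefs change slowly. Arumugam and Singh (2022) stop at the depth where the posterior identifies the MDP, and such a depth need not exist.

The closest mathematical results concern a single coin. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) show that the law of $k$ tosses determines the distribution of the bias to within $\Theta(1/k)$ in Wasserstein distance. That fact, and the approximation of $x^n$ in degree about $\sqrt n$ (Newman and Rivlin, 1976), are the origin of our square root. The new elements here are the exact rate for control, the dependence on problem size, and extrapolation for unknown transitions from trajectories alone.

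Several techniques are borrowed. The approximation step is a quantitative form of the standard $\bar\partial$ proof of the Bernstein–Walsh–Siciak theorem, and (1) uses a translation argument of Błocki. Appendix B adapts the Jensen measures of Bishop (1963). Its treatment of loops was suggested by Lorentz's incomplete polynomials and by variable-time amplitude amplification (Ambainis, 2012; Low and Su, 2024).

Smoothness thus gives a quadratic reduction in depth, and no more. The results concern the information that a search must read. Algorithm 1 uses exact node probabilities, and we make no claim about its running time or numerical stability. The lower bounds do not cover methods that inspect a description of the prior or the parameters of sampled MDPs. We leave open whether $\eta_S$ is also the exact rate for unknown transitions.

## A Proofs of the main results

We write $\|f\|_X=\sup_X|f|$. For a compact $X\subset\mathbb C^D$, define
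$$G_X(z)=\sup\{d^{-1}\log|f(z)|:\ d\ge1,\ f\text{ a polynomial},\ \deg f\le d,\ \|f\|_X\le1\}.$$
We use two published results.

**Fact 1** (Baran, 1988; Klimek, 1991, Ch. 5). *For the real simplex $X=\{x\ge0:\sum x_i\le1\}$,*
$$G_X(z)=\operatorname{arccosh}\Big(\sum|z_i|+\Big|1-\sum z_i\Big|\Big).$$
*For a product of simplices, $G_X$ is the maximum over the factors.*

**Fact 2** (Hörmander, 1990, Thm. 4.4.2). *Let $\varphi$ be plurisubharmonic on $\mathbb C^D$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial u=g$ has a solution with*
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**Coordinates.** We partition $E$ into blocks and write $\mu_e=\tau_ex_e$.

- With unknown transitions, a block consists of the moves sharing $(s,a)$, and $\tau_e=1$.
- With known transitions, a block consists of the moves sharing $(s,a,s')$, and $\tau_e=\mu(s'\mid s,a)$. Moves with $\tau_e=0$ are discarded.

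In both cases $x$ lies in the set $K$ of nonnegative vectors whose sum on each block is at most 1.

For a multiset $m$ of moves, $z^m$ denotes the corresponding monomial. We call $m$ a *circulation* if it enters and leaves every state equally often. A *rotation* is a map $z_e\mapsto z_et_s/t_{s'}$ with all $|t_s|=1$. A polynomial is rotation invariant exactly when its monomials are circulations. We call these *cycle polynomials*.

Let $\tilde K$ be the union of the rotations of $K$. Put $G=G_{\tilde K}$ and $\Omega_\eta=\{G\le\eta\}$. Linear test polynomials show that $\sum|z_e|\le e^\eta$ on each block when $z\in\Omega_\eta$. Also $0\le G\le G_K$, and
$$G(z+y)\le G(z)+2\sqrt{D\|y\|_\infty}.\tag{1}$$
For $z\in\tilde K$, this follows from Fact 1 and rotation invariance. For general $z$, apply the definition of $G$ to $f(\cdot+y)$. Hence $G$ is continuous. As a continuous supremum of plurisubharmonic functions, it is plurisubharmonic.

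**Lemma 1.** *Every circulation $m$ satisfies $\|z^m\|_{\Omega_\eta}\le\psi(\eta)^{|m|}\|z^m\|_K$.*

*Proof.* Fix $z\in\Omega_\eta$ with $z^m\ne0$.

Suppose transitions are known, and let $t_b=\sum_{e\in b}|z_e|$ for each block $b$. Take blocks forming a simple cycle of length $l\le S$. The products of one variable from each block have degree $l$ and form a sub-probability vector on $\tilde K$. Composing them with the test polynomials in Fact 1 gives
$$\prod t_b\le\cosh(l\eta)\le\psi(\eta)^l.$$
Now decompose $m$ into simple cycles, and note that the vector $(|z_e|/t_b)$, with $0/0=0$, lies in $K$.

Suppose transitions are unknown. Let $m_s$ and $m_{sa}$ count the moves of $m$ from $s$ and from $(s,a)$. Put $\alpha_e=m_{sa}/m_s$, choosing any action distribution where $m_s=0$. Fix $\psi'>\psi(\eta)$. By Lemma 2 in Appendix B, there is a positive vector $g$ such that the numbers $\alpha_e|z_e|g_{s'}/(\psi'g_s)$ sum to at most 1 over the moves from each state. Gibbs' inequality bounds their monomial by $\prod(m_e/m_s)^{m_e}$. The factors $g$ cancel on a circulation, so
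$$|z^m|\le\psi'^{|m|}\prod(m_e/m_{sa})^{m_e}\le\psi'^{|m|}\|z^m\|_K.\qquad∎$$

**Proof of Theorem 1.** The claim is trivial unless $n>k\ge3D$ and $\eta\ge3/n$. Put $\delta=1/(4Dn^2)$. By (1), moving every coordinate by at most $\delta$ changes $G$ by at most $1/n$.

Fix a history $h$ of length $n$. Let $\mathcal T$ be the tree of moves by which $h$ first enters each new state. Put $f=z^h/z^{\mathcal T}$, $k'=k-S$ and $\eta_0=\eta-2/n$. Moving every coordinate a distance $\delta$ away from zero shows that
$$\|f\|_{\Omega_{\eta-1/n}}\le\delta^{-S}\|z^h\|_{\Omega_\eta}.\tag{2}$$

*Approximation.* Let $\chi(z)=\max\{0,1-\operatorname{dist}(z,\Omega_{\eta_0})/\delta\}$. Its support lies in $\Omega_{\eta-1/n}$, which has volume at most $(\pi e^{2\eta})^D$. Almost everywhere, $|\bar\partial\chi|\le1/\delta$, and $\bar\partial\chi=0$ where $G\le\eta_0$. Fact 2, with $g=f\bar\partial\chi$ and $\varphi=2k'G$, gives a function $u$ with
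$$\int|u|^2e^{-2k'G}(1+|z|^2)^{-2}\le(\pi e^{2\eta})^D\delta^{-2S-2}e^{-2k'\eta_0}\|z^h\|^2_{\Omega_\eta}.$$
The function $p=\chi f-u$ is entire. Since $G\le\log^+|z|+O(1)$, we have $\int|p|^2(1+|z|^2)^{-k'-2}<\infty$. So $p$ is a polynomial of degree at most $k'$.

On the polydisc of radius $\delta$ about a point of $\tilde K$, we have $G\le1/n$ and $\chi=1$. There $u=f-p$ is holomorphic, and the mean value inequality gives
$$\|f-p\|_{\tilde K}\le e^3(1+4D)\,\delta^{-D-S-1}e^{-(k-2D)\eta}\|z^h\|_{\Omega_\eta}.$$

Split $h$ into a simple path and a circulation $m$. Lemma 1 gives $\|z^h\|_{\Omega_\eta}\le e^{S\eta}\psi(\eta)^n\|z^m\|_K$. As in (2),
$$\|z^m\|_K\le\delta^{-S}\|z^h\|_{\Omega_{1/n}}\le e\,\delta^{-S}\|z^h\|_K.$$
Therefore
$$\|f-p\|_{\tilde K}\le(2nD)^{O(D)}\psi(\eta)^ne^{-(k-3D)\eta}\|z^h\|_K.\tag{3}$$

*From monomials to histories.* In $p$, set to zero every variable whose move touches a state not visited by $h$. Then average over rotations to retain only the monomials that transform as $f$ does. Both operations preserve (3).

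Each monomial of $z^{\mathcal T}p$ now has degree at most $k$. Its moves form a connected graph on the states visited by $h$, with the same out-degree minus in-degree as $h$ at each state. By Euler's theorem they can be ordered into a history. Thus $z^{\mathcal T}p$ has the same integral under both priors, and $|\xi(h)-\xi'(h)|$ is at most $2\tau^h$ times the right side of (3).

*Summation.* Let $\pi(h)$ be the product of the policy's action probabilities along $h$. Histories with the same move counts share a maximiser of $z^h$ in $K$. Each such class therefore contributes at most 1 to $\sum_h\pi(h)\tau^h\|z^h\|_K$. There are at most $(n+1)^D$ classes. ∎

**Proof of Corollary 1.** Let $B_n$ be the bound in Theorem 1. The value of any policy differs between the two priors by at most $H(B_n+\gamma^n)$. The regret is at most twice this.

For (a), take $\eta=\eta_*$ with $\psi(\eta_*)=1/\gamma$, and count the rewards separately. The value difference is at most $\sum_{t\le n}\gamma^{t-1}B_t+H\gamma^n$. Choosing $n=\lceil k\eta_*H\rceil$ gives the claim.

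For (b), take $n=\lceil5H\rceil$, so that $\gamma^n<1/100$. Depth $n$ always suffices. For $k>3D$, optimising $\eta$ gives
$$B_n\le(2nD)^{cD}\exp\big[-(k-3D)^2/(4\kappa n)\big].$$
This is at most $1/100$ for $k=3D+O(\sqrt{\kappa DH\log(2DH)})$. The term $3D$ is absorbed when $D\le H$, and otherwise we use depth $n$. For known transitions, use $\psi(\eta)\le e^{S\eta^2/2}$. ∎

**Proof of Theorem 2.** Put
$$\Gamma=\gamma^S,\quad \eta=S\eta_S,\quad j=\lceil k/S\rceil+1,\quad g=\frac{e^{-j\eta}}{6j},\quad W=\frac12+\frac\Gamma{1-\Gamma}.$$
Let $\bar r=(1-\Gamma)(W-g/4)$. Since $g\le\Gamma$, we have $1/2<\bar r<1$.

The states form a deterministic cycle, and only the initial state pays rewards. The unknown parameters are a sign $\theta$ and a number $x\in[-1,1]$. Two actions *bet* on a sign, paying 1 if it equals $\theta$ and 0 otherwise. A third action *waits*. With probability $(1+x)/2$ it pays $\bar r$, and otherwise it pays a Bernoulli reward of mean $\bar r$. Waiting thus always has mean reward $\bar r$, and it reveals a $\pm1$ signal of mean $x$.

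Under both priors, $x=\cos t$ with $t$ uniform on $[0,\pi]$. Under $\xi_0$, the sign is uniform and independent of $t$. Under $\xi_1$, $\mathbf E[\theta\mid t]=\cos jt$.

*The search cannot distinguish the priors.* Under both, $\mathbf E[\theta x^i]=0$ for $i<j$. A history of length at most $k$, together with one further move, contains at most $j$ decisions. If its likelihood involves $\theta$, then one decision is a bet, and its degree in $x$ is below $j$. So node probabilities and mean MDPs agree.

The optimal policy of any sampled MDP always wins its bet. The mean-MDP policy always waits if no bet has yet occurred, and otherwise always wins. Hence all bound samples are deterministic, and they agree too.

*The optimal actions differ.* A bet reveals $\theta$, so betting first has value $W$ under both priors. Under $\xi_0$, signals are useless and $\bar r<(1-\Gamma)W$. Waiting first therefore has value $\bar r+\Gamma W=W-(1-\Gamma)g/4$.

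Under $\xi_1$, let $\beta_n$ be the expected absolute posterior mean of $\theta$ after $n$ signals. Note that $\beta_0=0$. Waiting $n$ times and then betting yields at least $W-g/4+\Gamma^n\beta_n/2$. We claim that $\sup_n\Gamma^n\beta_n\ge g$.

Let $\eta'=\eta+1/j$, and choose $\alpha\in(0,\pi/2)$ with $\cos\alpha=1/\cosh\eta'$. If $\Sigma_n$ is the sum of the signals, then
$$\beta_n\ge|\mathbf E\,\theta e^{i\alpha\Sigma_n}|=\big|\mathbf E\cos(jt)(\cos\alpha+ix\sin\alpha)^n\big|.$$
Summing a geometric series gives
$$\sum_n\beta_n\cos^n\alpha\ \ge\ \frac{\cosh\eta'}{\tanh\eta'}\left|\mathbf E\frac{\cos jt}{\sinh\eta'-i\cos t}\right|=\frac{e^{-j\eta'}}{\tanh\eta'}.$$
The last step is the identity $\mathbf E[\cos jt/(w-\cos t)]=(w-\sqrt{w^2-1})^j/\sqrt{w^2-1}$ at $w=-i\sinh\eta'$, with the branch for which $|w-\sqrt{w^2-1}|<1$. Since $\Gamma=1/\cosh\eta$,
$$\sup_n\Gamma^n\beta_n\ge\frac{\cosh\eta'-\cosh\eta}{\sinh\eta'}\,e^{-j\eta'}\ge\tanh\Big(\frac1{2j}\Big)e^{-j\eta-1}\ge g.$$

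So waiting first is worth at least $W+g/4$ under $\xi_1$. Under one of the two priors, the search errs with probability at least $1/2$. Its expected regret there is at least $(1-\Gamma)g/8$, which gives the stated bound because $j\le k/S+2$. ∎

**Proof of Theorem 3.** Put $L=\lceil\log(40H)\rceil$ and $H'=H/(30L)$, and assume $H'\ge4$. Let
$$a=\lfloor\phi/2\rfloor-3,\quad \ell=\min\{\lfloor S/2\rfloor-2,\lfloor H'/4\rfloor\},\quad d=\min\{\ell a,\lfloor H'/(4\ell)\rfloor\},\quad j=\big\lfloor\sqrt{H'/(\ell d)}\big\rfloor.$$
Then $j\ge2$ and $\ell d=\Omega(\min\{S^2\phi,H'\})$.

At the root, the agent either enters a safe sink, earning $0.65$ on every step including the first, or moves with no reward to the start of a cycle of $2\ell$ states. The last $\ell$ states of the cycle hold $d$ coins, at most $a$ per state. In the cycle there are three kinds of action.

- *Advance* to the next state, with no reward.
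- *Toss* a coin $i$ held by the current state. This pays $1/4$ with probability $p_i$ and otherwise 0, and returns the agent to the start of the cycle.
- *Bet* on a sign by entering one of two sinks. This move and all later ones pay 1 if the sign equals $\theta$, and otherwise 0.

Let $p_i=\cos^2(\pi t_i/(2j))$, with the $t_i$ independent and uniform on $\{0,\dots,2j-1\}$. Under $\xi_0$, the sign $\theta$ is uniform and independent of the coins. Under $\xi_1$, $\theta=(-1)^{\sum t_i}$.

We have $\mathbf E[(-1)^{t_i}p_i^n]=0$ for $n<j$. Hence, under both priors, $\theta$ is orthogonal to all polynomials in $p$ of degree below $dj$. A history of length $k$ has at most $k/\ell$ tosses. So node probabilities, mean MDPs and posteriors of $\theta$ agree whenever $k<\ell(dj-1)$. The policies defining both bounds bet at once when in the cycle. Bound samples thus depend only on the node and on $\theta$, and their laws agree too.

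Under $\xi_0$, entering the cycle is worth at most $H/2$. Under $\xi_1$, the agent can toss each coin $j^2L$ times within $3\ell dj^2L\le H/10$ steps. Two possible biases that are $u$ grid points apart have Bhattacharyya coefficient $\cos(\pi u/(2j))\le e^{-u/j^2}$. Maximum likelihood therefore misidentifies a given bias with probability at most $2\sum_{u\ge1}e^{-Lu}\le1/(10d)$. The biases determine $\theta$, so entering is worth at least $0.81H$.

The safe sink is worth $0.65H$. Under one of the priors, the expected regret is thus at least $0.075H$. Finally, $\ell(dj-1)\ge\frac14\sqrt{H'\ell d}$, which has the stated order. ∎

## B A spectral bound for unknown transitions

In this appendix, blocks are state-action pairs and $z\in\Omega_\eta$ is fixed.

**Lemma 2.** *Let $\alpha_e=\alpha(a\mid s)$ for a stationary policy $\alpha$. The matrix $Z_{ss'}=\sum_{e:s\to s'}\alpha_e|z_e|$ has spectral radius at most $e^{\kappa\eta^2}$.*

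### B.1 An Inequality for Positive Polynomials

There is a probability measure $\nu$ on $K$ such that
$$N_d(f):=d\eta+\int\log|f|\,d\nu-\log|f(z)|\ge0\tag{4}$$
for every cycle polynomial $f$ with $\deg f\le d$ and $f(z)\neq0$.

To see this, consider the continuous functions on $K$ that dominate a positive rational multiple of some $\log|f|+\eta\deg f-\log|f(z)|$. This family is closed under sums and positive rational multiples. Every member has a nonnegative maximum, since $z\in\Omega_\eta$. Its closure is therefore a convex cone that misses the open cone of strictly negative functions. The Hahn–Banach theorem gives a probability measure with nonnegative integral on the family. Applying this with $\log(|f|+1/n)$ and letting $n\to\infty$ proves (4).

Note that $N_{d+d'}(ff')=N_d(f)+N_{d'}(f')$.

**Lemma 3.** *Let $A_0,\dots,A_n$ be cycle polynomials of degree at most $d$, with sum $A$. Suppose that they are nonnegative on $K$, that $A_0>0$ on $K$, and that $A_0(z)A(z)\ne0$. Then*
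$$|A_0(z)|\cosh N_d(A_0)+\sum_{i\ge1}|A_i(z)|\le|A(z)|\cosh N_d(A).$$

*Proof.* Put $q_i=A_i/A$, $N=N_d(A)$ and $N'=N_d(A_0)$. For a polynomial $F$ of degree at most $j$, applying (4) to $A^jF(q)$ gives
$$\log|F(q(z))|\le jN+\int\log|F(q)|\,d\nu.\tag{5}$$

Split $q_0$ into two coordinates by setting
$$q^\omega=\Big(q_0\tfrac{2+\omega+\omega^{-1}}4,\ q_0\tfrac{2-\omega-\omega^{-1}}4,\ q_1,\dots,q_n\Big).$$
On $K$ this is a probability vector whenever $|\omega|=1$. Let $F$ have degree at most $j$ and modulus at most 1 on probability vectors. Expand
$$F(q^\omega)=\sum_{|l|\le j}\omega^lq_0^{|l|}F_l(q),\qquad\deg F_l\le j-|l|.$$
These are Fourier coefficients in $\omega$, so $q_0^{|l|}|F_l(q)|\le1$ on $K$. Since $\int\log q_0\,d\nu=\log|q_0(z)|+N'-N$, inequality (5) gives
$$|q_0(z)^{|l|}F_l(q(z))|\le e^{jN-|l|N'}.$$

At $\omega=e^{N'}$ we obtain $|F(q^\omega(z))|\le(2j+1)e^{jN}$. Applying this to powers of $F$ removes the factor $2j+1$. Fact 1 now gives $\|q^\omega(z)\|_1\le\cosh N$, which is the claim. ∎

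### B.2 Proof of Lemma 2

Put $\lambda=2^{10}S^{c_1+1}\eta^2$ and $\zeta=8S\lambda$, where $c_1$ is fixed in Step 4. Choose $c$ so that $\kappa\eta^2\ge S\zeta$. If $\zeta>1$, the row-sum bound $e^\eta$ already proves the lemma. Assume therefore that $\zeta\le1$.

We show that the submatrix on any set $U$ of states has spectral radius at most $(1+\zeta)^{|U|}$.

**Step 1: a Markov chain.** Let $U$ be a minimal counterexample, with spectral radius $R$. Its proper principal submatrices have radius at most $R/(1+\zeta)$, so the submatrix on $U$ is irreducible. Let $g$ be its Perron vector, extended by 1 outside $U$. Replace $z_e$ by $z_eg_{s'}/g_s$. This changes the value of no cycle polynomial, so (4) and Lemma 3 still hold.

Keep only the moves inside $U$ with $\alpha_ez_e\ne0$, and put
$$p_e(x)=\alpha_ex_e/R,\qquad P_e=|p_e(z)|.$$
The $P_e$ define an irreducible Markov chain. Let $\varpi$ be its stationary law, and fix a state $v_*$ with $\varpi_{v_*}\ge1/S$.

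When the chain is killed at any one state, its matrix has radius at most $1/(1+\zeta)$. Every other state then receives at most $2/\zeta$ visits in expectation. So all mean hitting times are at most $2S/\zeta$. Write $T_v$ and $T_v^+$ for hitting and return times. The commute time identity for irreducible chains (Aldous and Fill, 2002, Cor. 2.8) gives, for $v\neq v_*$,
$$\varpi_v\mathbf P_v(T_{v_*}<T_v^+)=\frac1{\mathbf E_vT_{v_*}+\mathbf E_{v_*}T_v}\ge\lambda.\tag{6}$$

**Step 2: the invariants.** We eliminate the states other than $v_*$ one at a time. States not yet eliminated are *live*. We maintain a set of *routes*, which are paths between live states whose interior states are eliminated. A route that ends where it starts is a *loop*.

Each state $i$ carries a rational function $y_i$ and a number $\hat y_i$, both equal to 1 while $i$ is live. If a route $\rho$ departs from $i$ exactly $n_i(\rho)$ times, put
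$$p_\rho=\prod_{e\in\rho}p_e\prod_iy_i^{-n_i(\rho)},\qquad P_\rho=\prod_{e\in\rho}P_e\prod_i\hat y_i^{-n_i(\rho)}.$$
Initially the routes are the single moves. We maintain three properties.

1. The $P_\rho$ of the routes from a live state form a probability distribution. It can be sampled by running the chain to the next live state and erasing some closed subpaths.
2. On $K$, the $p_\rho$ of these routes are nonnegative and sum to at most $1/R$. Also $|p_\rho(z)|\le P_\rho$.
3. Each $y_i$ is a ratio $Y_i/Q_i$ of cycle polynomials of degree at most $d_i$, both positive on $K$ and nonzero at $z$. For live states, $Y_i=Q_i=1$ and $d_i=0$.

The *flow* of a route from $v$ is $m_\rho=\varpi_vP_\rho$. By property 1, flow is conserved at live states. Define
$$w_i=N_{d_i+1}(Y_i)\ge\eta,\quad M_i=\sum_\rho m_\rho n_i(\rho)^4,\quad\Phi=\sum_i(w_i^2M_i)^{1/3},\quad\Xi=\sum_{v\text{ live}}\varpi_v\Big(1-\sum_{\rho\text{ from }v}|p_\rho(z)|\Big).$$
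We regard $w_i$ as the cost of a departure from $i$, and $\Xi$ as the flow lost so far. A live state has $w_i=\eta$ and $M_i=\varpi_i$. States with $M_i=0$ occur in no route and are omitted below.

Initially $\Phi^3\le S^2\eta^2$ and $\Xi=0$. We shall maintain
$$\Phi^3\le S^{c_1}\eta^2,\qquad\Xi\le\lambda.\tag{7}$$

**Step 3: the loops at one state.** Let $v\ne v_*$ be live, and let $\sigma$ be the probability that a route from $v$ is not a loop. By (6), $\varpi_v\sigma\ge\lambda$.

The *basin* of $v$ consists of $v$ and of the eliminated states from which the next live state is $v$ with probability above $1/2$. Basins are disjoint. Let $\Phi_v$ be the part of $\Phi$ contributed by the basin of $v$.

Once the chain leaves this basin, the first live state it reaches differs from $v$ with probability at least $1/2$. Hence the loops within the basin have total probability at least $1-2\sigma$.

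To each pair $(i,n)$, with $i$ in the basin and $n\ge1$, attach
$$w=w_i,\qquad f=\frac{M_i}{\varpi_vn^4},\qquad a=(w^2f)^{1/3}.$$
By Markov's inequality, a route from $v$ has $n_i\ge n$ with probability at most $f$. List the pairs in decreasing order of $f/a$, so that $(i,n)$ precedes $(i,n+1)$. Write $w(t),f(t),a(t)$ for the numbers attached to the $t$-th pair. Put
$$F_t=\sum_{t'>t}f(t'),\qquad C=\sum_ta(t)\le4\Phi_v\varpi_v^{-1/3}.$$
The ordering gives $F_{t-1}\le Cf(t)/a(t)$, and hence
$$\sum_tw(t)\sqrt{F_{t-1}}\le C^{3/2}.\tag{8}$$
Let $T$ be the first index with $F_T\le\sigma$. By (7) and (8), $\sum_{t\le T}w(t)\le\sqrt{C^3/\sigma}\le1/4$.

Let $\mathcal L_t$ be the set of loops at $v$ that depart from each state $i$ no more often than $i$ occurs among the first $t$ pairs. This set is finite. Put
$$u_t=1-\sum_{\rho\in\mathcal L_t}p_\rho,\qquad\hat u_t=1-\sum_{\rho\in\mathcal L_t}P_\rho.$$
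Then $u_t>0$ on $K$, and
$$\sigma\le\hat u_t\le2\sigma+F_t,\qquad|u_t(z)|\ge\hat u_t.$$

Let $\Pi_t$ be the product of the $Y_i$, and $d(t)$ the sum of the $d_i+1$, over the first $t$ pairs. For $\rho\in\mathcal L_t$, the function $\Pi_tp_\rho$ is a cycle polynomial of degree at most $d(t)$. Put $N(t)=N_{d(t)}(\Pi_tu_t)$. Apply Lemma 3 to the identity
$$\Pi_tu_t+\sum_{\rho\in\mathcal L_t\setminus\mathcal L_{t-1}}\Pi_tp_\rho=\Pi_tu_{t-1}.$$
With all moduli evaluated at $z$, we obtain
$$|u_t|\cosh N(t)+\sum_{\rho\in\mathcal L_t\setminus\mathcal L_{t-1}}|p_\rho|\le|u_{t-1}|\cosh\big(N(t-1)+w(t)\big).\tag{9}$$

Define
$$\Delta_t=|u_t|+\sum_{\rho\in\mathcal L_t}|p_\rho|-1\ge0,\qquad X_t=\sqrt{\Delta_t+2|u_t|\sinh^2(N(t)/2)}.$$
Then $X_0=0$, and (9) says that
$$X_t^2\le\Delta_{t-1}+2|u_{t-1}|\sinh^2\frac{N(t-1)+w(t)}2.$$
Since $\sinh(x+y)\le e^y\sinh x+\sinh y$ for $x,y\ge0$, and $w(t)\le1/4$, the triangle inequality gives
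$$X_t\le(1+w(t))X_{t-1}+w(t)\sqrt{|u_{t-1}|}\qquad(t\le T).$$
In the same range,
$$|u_{t-1}|\le\Delta_{t-1}+\hat u_{t-1}+\Xi/\varpi_v\le X_{t-1}^2+4F_{t-1}.$$
Thus $X_t\le(1+2w(t))X_{t-1}+2w(t)\sqrt{F_{t-1}}$. By (8), $X_T\le2e^{1/2}C^{3/2}$, and so
$$\varpi_vX_T^2\le2^{10}\Phi_v^3\le\lambda/S.\tag{10}$$

**Step 4: eliminating the state.** Set
$$y_v=u_T,\quad\hat y_v=\hat u_T,\quad Y_v=\Pi_Tu_T,\quad Q_v=\Pi_T,\quad d_v=d(T).$$
Replace the routes incident to $v$ by all concatenations of a route entering $v$, any number $J\ge0$ of loops outside $\mathcal L_T$, and a route leaving $v$. This amounts to erasing the loops in $\mathcal L_T$. Properties 1–3 persist, by summing the geometric series in $J$ and using $|y_v(z)|\ge\hat y_v$.

*Lost flow.* Before elimination, let $o$ be the sum of $|p_\rho(z)|$ over the non-loop routes from $v$, and let $\varpi_vb$ be the contribution of $v$ to $\Xi$. The moduli of the continuations from $v$ now sum to $o/(o+b+\Delta_T)$. We have $o+b\ge\sigma$, and the flow entering $v$ is $\varpi_v\sigma$. The other states therefore add at most $\varpi_v(b+\Delta_T)$ to $\Xi$, while the term $\varpi_vb$ disappears. By (10), $\Xi$ grows by at most $\lambda/S$. There are fewer than $S$ eliminations, so $\Xi\le\lambda$ throughout.

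*Cost.* The new routes have total flow $\varpi_v\sigma$. Under the normalised flow, $J$ is geometric with ratio $1-\sigma/\hat y_v\le2/3$. Given $J$, the pieces are independent, with laws that do not depend on $J$. Both $\mathbf E(J+2)^4$ and, when $\mathbf EJ>0$, the ratio $\mathbf E[J(J+2)^3]/\mathbf EJ$ are bounded by absolute constants. Also, $\varpi_v\sigma\,\mathbf EJ$ is the old flow of the retained loops.

The fourth power of a sum of $J+2$ terms is at most $(J+2)^3$ times the sum of their fourth powers. Hence the new moments satisfy
$$M_v'=O(\varpi_v\sigma),\qquad M_i'\le M_i+O(M_i(v))\quad(i\ne v),$$
where $M_i(v)$ is the part of $M_i$ due to routes incident to $v$.

The new cost of $v$ is $w_v'=\eta+N(T)$, and $N(T)^2\le2X_T^2/\sigma$. By (10) and $\varpi_v\eta^2\le\Phi_v^3$, we get $w_v'^2M_v'=O(\Phi_v^3)$. So $\Phi$ grows by at most an absolute constant times
$$\Phi_v+\sum_i(w_i^2M_i)^{1/3}\,\frac{M_i(v)}{M_i}.$$

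Basins are disjoint and routes have two ends, so these expressions sum over $v$ to at most $3\Phi$. When $j$ candidates remain, we eliminate the one with the smallest expression. This multiplies $\Phi$ by at most $1+c_2/j\le(1+1/j)^{c_2}$, where $c_2\ge1$ does not depend on $c_1$. The product over all eliminations is at most $S^{c_2}$. Thus (7) holds with $c_1=3c_2+2$.

**Step 5: the last state.** Only $v_*$ is now live, and its basin is $U$. Repeat Step 3 with the number $\sigma=\lambda/\varpi_{v_*}\le\zeta/8$, and with $R'p_\rho$ in place of $p_\rho$, where $1<R'<R$.

Property 2 keeps $u_t$ positive on $K$. The lower bound on $|u_t(z)|$ was used in Step 3 only to ensure $u_t(z)\neq0$, which we now arrange by excluding finitely many $R'$. The upper bounds remain valid because $R'>1$. Hence (10) gives
$$R'(1-2\sigma)\le R'\sum_{\rho\in\mathcal L_T}|p_\rho(z)|\le1+X_T^2\le1+\sigma.$$
Letting $R'\to R$ yields $R\le1+4\sigma<1+\zeta$. This contradicts the choice of $U$. ∎
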